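# Row sampling can make the projected linear systems solver exponentially slower

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized projected linear systems solver (RPLSS) of Xiao, Li and Needell replaces the residual sketch of PLSS by a random fraction $l$ of its entries. We show that, in exact arithmetic, this can destroy the benefit of clustered singular values. We give explicit nonsingular $m\times m$ systems with three tight clusters on which PLSS reaches a small error in $O(\log m)$ iterations. For every $l\le0.45$, RPLSS needs $\Omega(m/l)$ iterations, with high probability, to halve the squared error. For every other fixed rational $l<1$, including $l=1/2$, an overdetermined variant gives a superpolynomial gap. When $l$ is at most of the order of the inverse squared condition number, two distinct singular values already force the worst possible order of convergence. For fixed cluster width, and fixed $l$ in the second result, all three lower bounds are sharp up to constants.

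## 1. Introduction

Let
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$
be a consistent linear system. Krylov methods owe much of their success to clustering: a tight group of singular values costs about the same however many members it has. The projected linear systems solver (PLSS) with residual sketches shares this property, because it coincides with Craig's method [2, Theorem 6.1].

Xiao, Li and Needell [1] made its iterations cheaper by reading only a random fraction $l$ of the rows. Their method keeps orthogonal updates and finite termination, and it needs few iterations in their experiments. One might hope to prove that about $1/l$ of its iterations do the work of one PLSS iteration. This paper shows that no such result holds, even with a polynomial loss.

### 1.1. Notations

Norms are Euclidean. We write $x_\star=A^\dagger b$, $e_k=x_\star-x_k$ and $r_k=Ae_k$. The extreme nonzero eigenvalues of $A^TA$ are $\lambda_{\min}$ and $\lambda_{\max}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$. Rows are identified with vectors, and the name of an unknown also denotes its unit vector.

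On $\mathbb R^N$, let $(\nabla p)_j=p_j-p_{j+1}$ with $p_{N+1}=0$. Then $\|\nabla\|\le2$ and $\|\nabla^{-1}\|\le N$. Arithmetic is exact throughout.

### 1.2. Projected solvers

We study RPLSS-GK [1] with $W=I$ and $x_0=0$. Iteration $k$ draws a uniformly random set $\tau_k$ of $lm$ rows. The sketch $s_k$ equals $r_{k-1}$ on $\tau_k$ and vanishes elsewhere, and $g_k=A^Ts_k$ is the new *direction*. If $\Pi_k$ is the orthogonal projector onto $\mathcal G_k=\operatorname{span}\{g_1,\dots,g_k\}$, then $x_k=\Pi_kx_\star$. PLSS is the case $l=1$.

An iteration with $s_k=0$ is *idle* and changes nothing. Any other iteration is *active*. It has $\langle g_k,e_{k-1}\rangle=\|s_k\|^2>0$, so $g_k\notin\mathcal G_{k-1}$, and
$$e_k=e_{k-1}-\gamma_k(I-\Pi_{k-1})g_k,\qquad \gamma_k=\frac{\|s_k\|^2}{\|(I-\Pi_{k-1})g_k\|^2}\ge\frac1{\lambda_{\max}}.\tag{1.2}$$

The analysis in [1] gives finite termination and a contraction factor $1-l/(\kappa^2\sin^2\theta)$, where the angle $\theta$ depends on the run. Related orthogonalized methods, with linear convergence bounds, appear in [3, 4, 5].

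The oracle lower bounds of [6, 7, 8] also apply to PLSS, so they cannot separate the two methods. The closest earlier slowdown results concern perturbed conjugate gradients. Knyazev and Lashuk [9] reduce that method to the rate of steepest descent by choosing a preconditioner adversarially at every step. Musco, Musco and Sidford [10] show that polynomials which are small near polylogarithmically many eigenvalues can need degree $\kappa^{\Omega(1)}$. In our examples the system is fixed in advance, the samples are uniform, and a polynomial of degree $O(\log\kappa)$ is small on every cluster.

### 1.3. Contributions

Fix the width of the top cluster, and count the iterations needed to halve $\|e_k\|^2$.

- For $l\le0.45$ and $N\le\kappa^{c}$, two tight clusters of $N$ small singular values can cost RPLSS-GK $\Omega(N\log\kappa/l)$ iterations. PLSS needs $O(\log\kappa)$ (Theorem 2.4). The same holds for the column method RPLSS-GCD (Corollary 3.1).
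- For every fixed rational $l<1$, the cost can be $\Omega(N\log\kappa)$ whenever $N\le\exp(c\sqrt{\log\kappa})$ (Theorem 2.7).
- For rational $l\le1/(2\kappa)$, there are systems that PLSS solves in two iterations and on which RPLSS-GK needs $\Omega(\sqrt\kappa/l)$ with constant probability (Theorem 2.8).

The main path in our system is a version of Nesterov's chain [11], whose slow traversal under sampling was used in [12]. Theorem 2.8 uses the two-subspace dilation of Halmos [13]. Passing a weak coupling through auxiliary variables resembles the gadgets of [14]. The new mechanism is that RPLSS solves local subsystems exactly, and thereby loses sight of the rows that cluster the spectrum.

Section 2 treats the row method, Section 3 treats the column method, and Section 4 concludes. Appendix A gives an upper bound, included only to certify sharpness.

## 2. Lower bounds for RPLSS-GK

### 2.1. A system with three clusters

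Let $0<q\le1/100$, let $t$ be a large integer, and put $\eta=q^t$. Let $N\le1/\eta$ be a positive multiple of 4. The system has $N$ *cells*. Cell $j$ has the unknowns $\sigma_{j,1},\dots,\sigma_{j,t}$, $\rho_{j,1},\dots,\rho_{j,t}$, $u_j$ and $v_j$. With $w_j=\eta^4u_j+q\rho_{j,1}$ and $w_0=0$, its equations are, for $1\le i<t$,
$$\begin{aligned}
C_{j,0}&:\ \eta w_{j-1}-q\sigma_{j,1}=-\delta_{j1}, &\qquad B_{j,0}&:\ -q\eta^3\rho_{j,1}=0,\\
C_{j,i}&:\ \sigma_{j,i}-q\sigma_{j,i+1}=0, & B_{j,i}&:\ \rho_{j,i}-q\rho_{j,i+1}=0,\\
C_{j,t}&:\ \sigma_{j,t}-w_j=0, & B_{j,t}&:\ \rho_{j,t}+\eta^2(v_1+\dots+v_j)=0.
\end{aligned}\tag{2.1}$$
Thus $m=n=N(2t+2)$. The solution is the same in every cell:
$$\sigma_{j,i}=q^{-i},\qquad u_j=\eta^{-5},\qquad \rho_{j,i}=v_j=0.$$

We call the $C_{j,i}$ *main rows* and the $B_{j,t}$ *end rows*. The rows are ordered $C_{1,0},\dots,C_{1,t},B_{1,0},\dots,B_{1,t},C_{2,0},\dots$.

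**Lemma 2.1.** *The matrix of (2.1) has $N$ singular values $\eta^7(1+O(\eta))$ and $N$ singular values $\sqrt{1-q^2}\,\eta^4(1+O(\eta))$. All others lie in $[1-3q,1+3q]$. On any consistent system with singular values in these clusters, PLSS satisfies $\|e_{150t}\|=O(\eta)\|e_0\|$. The implied constants are absolute.*

*Proof.* Let $y$ have entries $\alpha_{j,i}$ at $C_{j,i}$ and $\beta_{j,i}$ at $B_{j,i}$. Put $p_j=\alpha_{j,0}$, $a_j=\beta_{j,0}$ and $d_j=\alpha_{j,t}-\eta p_{j+1}$. The entries of $A^Ty$ are
$$\sigma_{j,i}=\alpha_{j,i}-q\alpha_{j,i-1},\qquad \rho_{j,1}=\beta_{j,1}-q(d_j+\eta^3a_j),\qquad \rho_{j,i}=\beta_{j,i}-q\beta_{j,i-1}\ \ (i\ge2),$$
$$u=-\eta^4d,\qquad v=\eta^2\nabla^{-1}\beta_{\cdot,t}.$$

Write $Gy=(\sigma,\rho)$ and $Ey=(u,v)$. The map $G$ is within $2q$ of a coordinate projection, and $\|E\|\le2\eta$. Split $y=y'+y''$ with $y'\in\ker G$ and $y''\perp\ker G$. Then $\|Ey''\|\le3\eta\|Gy''\|$. Hence, up to factors $1\pm3\eta$, the singular values of $A$ are those of $G$ together with those of $E|_{\ker G}$.

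On $\ker G$ we have $\alpha_{j,i}=q^ip_j$, $d=\eta\nabla p$, and $\beta_{\cdot,i}=q^i(d+\eta^3a)$ for $i\ge1$. Put $\tilde p=p+\eta^2\nabla^{-1}a$, so that $\|\tilde p-p\|\le\eta\|a\|$. Then $v=\eta^4\tilde p$ and $u=\eta^7a-\eta\nabla v$. Therefore
$$\|Ey'\|^2=(1+O(\eta))\big(\eta^8\|\tilde p\|^2+\eta^{14}\|a\|^2\big),\qquad \|y'\|^2=(1+O(\eta))\Big(\frac{\|\tilde p\|^2}{1-q^2}+\|a\|^2\Big).$$
The minimax principle gives the three clusters.

After $k$ steps, Craig's method minimizes $\|\pi(A^TA)e_0\|$ over polynomials of degree at most $k$ with $\pi(0)=1$. Take
$$\pi(\lambda)=\Big(1-\frac\lambda{\eta^{14}}\Big)\Big(1-\frac\lambda{(1-q^2)\eta^8}\Big)^7(1-\lambda)^{142t}.$$
On the top cluster, $|1-\lambda|\le7q\le\sqrt q$. On the three clusters, from bottom to top, $|\pi|$ is thus $O(\eta)$, $O(\eta^{-6}\eta^7)$ and $O(\eta^{-70}\eta^{71})$. ∎

In particular, $\kappa\asymp q^{-14t}$.

A row is *violated* if its current residual is nonzero. It is *used* once some sketch has been nonzero there. The iterate is a combination of used rows, so a violated row other than $C_{1,0}$ shares an unknown with a used row.

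Until an end row is used, the used main rows therefore form an initial segment that gains at most one row per iteration. If that segment has at most $J(t+1)$ rows, then $x_k$ vanishes on all cells after the $J$th. Consequently
$$\|e_k\|^2\ge(1-J/N)\|x_\star\|^2.\tag{2.2}$$

We say that an iteration *settles cell $j$* if, for some $i<t$, the only violated row before it is $C_{j,i}$, the only violated row after it is $C_{j,i+1}$, and no row after $C_{j,i}$ has been used. The first active iteration settles cell 1.

**Lemma 2.2.** *After such an iteration, and until an end row is used, no row up to $C_{j,i}$ is violated. Moreover, $C_{j,i+1},\dots,C_{j,t}$ become in turn the only violated row, and each stays satisfied once used.*

*Proof.* Let $p$ be the update in the settling iteration and $e$ the error after it. The vector $p$ is a combination of rows up to $C_{j,i}$, and it is orthogonal to all rows before $C_{j,i}$. Since $p\ne0$, its coefficient on $C_{j,i}$ is nonzero.

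Suppose inductively that all later directions so far are combinations of non-end rows after $C_{j,i}$. Such rows share no unknown with the rows before $C_{j,i}$. Let $\tilde e$ be the projection of $e$ onto the orthogonal complement of $p$ and these directions. Then $\tilde e$ is orthogonal to all rows before $C_{j,i}$. Being orthogonal to $p$, it is also orthogonal to $C_{j,i}$. Hence it is orthogonal to every direction, and it is the current error. This completes the induction.

When only one row is violated, the next active direction is a multiple of that row, which is then satisfied for good. If the row precedes $C_{j,t}$, only its successor can be violated next. The successor is indeed violated, because the $u_j$ entry of the iterate is still zero. ∎

### 2.2. Sampling fractions $l\le0.45$

After $C_{j,t}$, the residual spreads along two paths. Together they supply about $2l$ new rows per iteration, while each active iteration adds one direction. For $l\le0.45$, the directions catch up with the rows.

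**Lemma 2.3.** *Let $l\le0.45$ and $j<N$. Suppose that cell $j$ is settled, that $C_{j,t}$ has just been used, and that no end row has been used. Then no end row is used in the next $t-1$ active iterations. With conditional probability at least $1-e^{-c_1t}$, one of them settles cell $j+1$. Here $c_1>0$ is absolute.*

*Proof.* The used rows form initial segments of the paths $B_{j,1},B_{j,2},\dots$ and $C_{j+1,0},C_{j+1,1},\dots$. Call the first unused row of each path its *front*. The only unused rows that can be violated are the two fronts and $B_{j,0}$. Each front advances at most once per active iteration, which gives the first assertion.

For an active iteration, put
$$\xi=\#\{\text{fronts used}\}-1-\mathbf 1\{B_{j,0}\text{ is used for the first time}\}\in[-2,1].$$
Put $\xi=0$ for an idle iteration. By Lemma 2.2, the new directions are combinations of the newly used rows. They are linearly independent, so
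$$\text{every partial sum of the }\xi\text{ is at least }-2.\tag{2.3}$$

Call a state *quiet* if neither $B_{j,0}$ nor any used row is violated. In a quiet state, let $B_{j,i}$ be the last used row of its path, with $i=0$ if there is none. The equations $B_{j,0},\dots,B_{j,i}$ force $\rho_{j,1}=\dots=\rho_{j,i+1}=0$. The remaining $\rho_{j,\cdot}$ and all of $v$ vanish, because no used row contains them. Thus the main front is the only violated row, and $\xi=0$. An active iteration between two quiet states settles cell $j+1$.

Now take a state that is not quiet. Let $f\le2$ be the number of violated fronts, and let $P$ be the probability of an active iteration. There are two cases.

- *Some used row is violated.* Then at least two used rows are violated. Otherwise an earlier sketch that is nonzero at this row would not be orthogonal to the residual. Hence $P\ge1-(1-l)^{f+2}$ and $\mathbb E\xi\le fl-P$.
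- *$B_{j,0}$ is unused and violated.* Then $P\ge1-(1-l)^{f+1}$ and $\mathbb E\xi=fl-P-l$.

In both cases,
$$\mathbb E\xi\le fl-1+(1-l)^{f+2}\le2l-1+(1-l)^4\le-l/60.$$
The last inequality follows by convexity from the values at $0$ and $0.45$. We also have $\mathbb E\xi\le2l-P$. Using the first bound when $P\le4l$ and the second otherwise gives
$$\mathbb E[\xi\mid\text{active}]\le-1/240.$$

If cell $j+1$ is not settled in time, at least $\lfloor(t-1)/2\rfloor$ active iterations start from states that are not quiet. By (2.3), the first $\lfloor(t-1)/2\rfloor$ of their values $\xi$ sum to at least $-2$. For large $t$, the Azuma–Hoeffding inequality bounds the probability of this by $e^{-c_1t}$. ∎

**Theorem 2.4.** *There are absolute constants $c>0$ and $t_0$ with the following property. Let $t\ge t_0$ and $N\le e^{ct}$. For every sample size $lm$ with $0<l\le0.45$, RPLSS-GK on (2.1) satisfies, with probability at least $1-e^{-ct}$,*
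$$\|x_k-x_\star\|^2\ge\tfrac12\|x_\star\|^2\qquad\text{for all }k\le\frac{Nt}{8l}.$$

*Proof.* By Lemmas 2.2 and 2.3, with probability at least $1-Ne^{-c_1t}$ no end row is used before $C_{N,t}$. Until an end row is used, each iteration uses a new main row with conditional probability at most $l$. By Chernoff's bound, $Nt/2$ main rows are used in this way within $Nt/(8l)$ iterations with probability at most $(e/4)^{Nt/2}$. Now apply (2.2) with $J=N/2$, and take $c$ small. ∎

**Remark 2.5.** For $N\asymp e^{ct}$, PLSS needs $O(\log m)$ iterations and RPLSS-GK needs more than $m/(17l)$. Idle iterations do not explain the gap, since (2.2) also requires more than $m/4$ active ones. The finite termination bound of [1] is thus attained within a factor of four, even at constant accuracy.

### 2.3. Arbitrary sampling fractions

For larger $l$, the two paths may outrun the directions. We therefore add weak rows that make the algorithm cut the second path in advance.

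Fix a rational $l\in(0,1)$, and put
$$\vartheta=l(1-l),\qquad T=\lfloor\sqrt{\vartheta t}/5\rfloor,\qquad K=Nt/4.$$
Modify (2.1) in three steps.

1. Give cell $j$ further unknowns $z_{j,0},\dots,z_{j,K}$, with equations $z_{j,i}-qz_{j,i+1}=0$ for $i<K$, and $z_{j,K}=0$.
2. Add *probes*. A probe is a row $\eta^{10}\zeta+\varepsilon a$ with right-hand side zero. The unknown $\zeta$ is its *target*, the main row $a$ is its *trigger*, and $\varepsilon\in[0,\eta^{10}]$ is its *coupling*. Cell $j$ has $T$ *cutting* probes, with targets $\rho_{j,3Ti}$ and triggers $C_{j,t-2T(T+1-i)}$ for $1\le i\le T$. It also has one *absorbing* probe, with target $z_{j,0}$ and trigger $C_{j,t}$.
3. Keep one copy of each $C_{j,i}$ with $i\le t/2$ and of each cutting trigger. Replace every other row by $M$ copies scaled by $M^{-1/2}$. Append zero rows so that $lm$ is an integer.

The solution is the old one extended by zeros, whatever the couplings. Replication preserves $A^TA$, the new chains have singular values in $[1-q,1+q]$, and the probes have total Frobenius norm at most $3\eta^9$. Hence the conclusions of Lemma 2.1 persist.

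We regard the copies of a row as one row. Then $g_k=\sum_a\omega_a\langle a,e_{k-1}\rangle a$, where $\omega_a$ is the sampled fraction of the copies of $a$.

**Lemma 2.6.** *Consider a probe with target $\zeta_0$ and coupling $\varepsilon$, and keep the other couplings fixed. Number the unknowns along the chain of $\zeta_0$ as $\zeta_i$, and let $Y_k=\operatorname{span}\{\zeta_i:|i|<k\}$. Fix $h$ samples, each containing a copy of every replicated row, where $h\le T$ for a cutting probe and $h\le K$ for an absorbing one. Start from a fixed span $\mathcal G_0\subset Y_h^\perp$ at which the trigger is violated. Let bars denote the run with $\varepsilon=0$, and assume that this run violates no row involving $Y_h$.*

*Then all $h$ iterations are active for small $\varepsilon>0$. As $\varepsilon\to0$, the span $\mathcal G_h$ tends to $\bar{\mathcal G}_h\oplus\mathcal Y$ for a subspace $\mathcal Y\subset Y_h$. If the first iteration is the only idle one in the barred run, then $\mathcal Y=\operatorname{span}\{\zeta_0\}$.*

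*Proof.* Note that $x_\star$, $\bar e_k$ and $\bar{\mathcal G}_k$ lie in $Y_h^\perp$. We prove two statements by induction on $k$. Both are trivial for $k=0$.

(a) $\mathcal G_k$ has a basis with two kinds of vectors. The first are $f+\varepsilon f'+O(\varepsilon^2)$, where the $f$ form a basis of $\bar{\mathcal G}_k$ and $f'\in Y_k$. The second are $y+O(\varepsilon)$, where the $y\in Y_k$ are independent.

(b) $e_k=\bar e_k+\varepsilon e_k'+O(\varepsilon^2)$ with $e_k'\in Y_k$. For $k\ge1$, the $\zeta_{k-1}$ entry of $e_k'$ is nonzero.

By (b), $g_{k+1}=\bar g_{k+1}+\varepsilon g'+O(\varepsilon^2)$ with $g'\in Y_{k+1}$. The $\zeta_k$ entry of $g'$ is nonzero. For $k=0$ it comes from the probe, whose trigger is violated. For $k\ge1$ it comes only from the row $\zeta_{k-1}-q\zeta_k$. So the iteration is active. Append $g_{k+1}$ to the basis if $\bar g_{k+1}\ne0$, and append $g_{k+1}/\varepsilon$ otherwise. This gives (a) at step $k+1$.

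In such a basis, the Gram block of the first kind changes by $O(\varepsilon^2)$, and the mixed block is $O(\varepsilon)$. The inner products of the two kinds with $x_\star$ are $\langle f,x_\star\rangle+O(\varepsilon^2)$ and $O(\varepsilon)$. Thus the coefficients of $\Pi_{k+1}x_\star$ change by $O(\varepsilon^2)$ on the first kind and are $O(\varepsilon)$ on the second. This gives the expansion in (b).

Similarly, $\Pi_kg_{k+1}$ has bounded coefficients on the first kind and coefficients $O(\varepsilon)$ on the second. Its $\zeta_k$ entry is therefore $O(\varepsilon^2)$, as is that of $e_k$. By (1.2), the $\zeta_k$ entry of $e_{k+1}$ is at least a positive multiple of $\varepsilon$ in modulus. This completes the induction, and the limits follow from (a). ∎

**Theorem 2.7.** *For every rational $l\in(0,1)$ there are $c>0$ and $t_0$, depending only on $l$, with the following property. If $t\ge t_0$ and $N\le e^{c\sqrt t}$, then $M$ and the couplings can be chosen so that RPLSS-GK satisfies, with probability at least $1-e^{-c\sqrt t}$,*
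$$\|x_k-x_\star\|^2\ge\tfrac12\|x_\star\|^2\qquad\text{for all }k\le Nt/4.$$
*On the same system, PLSS has relative error $O(q^t)$ after $150t$ iterations.*

*Proof.* We analyze an ideal run and then realize it.

*Step 1: the ideal run.* Set all couplings to zero. The *stage* of a probe begins when its trigger is first violated. A cutting stage ends with the iteration that uses the trigger. At that moment we add to $\mathcal G$ the space $\mathcal Y$ of Lemma 2.6. An absorbing stage ends when the next stage begins.

We stop the run and declare failure if one of the following occurs within $K$ iterations:

- (i) a sample misses all copies of some replicated row;
- (ii) a cutting stage lasts more than $T$ iterations;
- (iii) a cell completes its cutting stages and none lasts exactly two iterations;
- (iv) cell $j+1$ is not settled within $\lfloor t/2\rfloor$ active iterations after $C_{j,t}$ is used.

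The cutting probes and the spaces $\mathcal Y$ of cell $j$ lie in the span of $B_{j,0},\dots,B_{j,t-1}$. Hence the proof of Lemma 2.2 applies unchanged. The spaces $\mathcal Y$ occupy disjoint sets of unknowns and are orthogonal to $x_\star$. They do not affect the iterate until $C_{j,t}$ has been used.

In a cutting stage, therefore, only the trigger is violated. No row involving the $z$ unknowns is ever violated. So Lemma 2.6 applies to every stage.

*Step 2: failure is unlikely.* Choose $M$ so that (i) has probability at most $e^{-t}$. Events (ii) and (iii) have total probability at most $NT(1-l)^T+N(1-\vartheta)^T$.

For (iv), a stage of length two has put some $\rho_{j,i^*}$ into $\mathcal G$, with $i^*\le3T^2\le\vartheta t/8$. Let $D=\operatorname{span}\{\rho_{j,i}:i>i^*\}$. Then $\mathcal G$ is the sum of a subspace of $D$ and a subspace of $D^\perp$ containing $\rho_{j,i^*}$. While this holds, the iterate vanishes at $\rho_{j,i}$ for all $i\ge i^*$. It also vanishes at $v$, since no end row has been used. So no row involving $D$ is violated, and the splitting persists.

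The directions after $C_{j,t}$ thus lie in the span of $\rho_{j,1},\dots,\rho_{j,i^*}$ and the newly used main rows. By independence, at most $i^*$ active iterations fail to use a new main row.

The main front has a single copy during this period. Whenever another row is violated, the iteration samples that row and misses the front with probability at least $\vartheta$. If (iv) occurs, at least $t/4-1$ active iterations start from such states. Hoeffding's inequality shows that (iv) has probability at most $e^{-c_2(l)t}$ per cell.

For small $c$, the total failure probability is at most $e^{-c\sqrt t}$. Call a sequence of $K$ samples *good* if no failure occurs. On a good sequence no end row is used, so (2.2) gives $\|e_K\|^2\ge\frac34\|x_\star\|^2$.

*Step 3: choice of the couplings.* Number the probes $1,\dots,S$ in the order of their triggers. Let *run $s$* follow the ideal run until stage $s$ begins, and then continue as RPLSS-GK with $\varepsilon_1=\dots=\varepsilon_{s-1}=0$. We choose positive $\varepsilon_S,\dots,\varepsilon_1$, in this order, so that the following holds on every good sequence.

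> $(\mathrm P_s)$ Run $s$ is active from the start of stage $s$ through iteration $K$, and it has $\|e_K\|^2>\frac12\|x_\star\|^2$.

If stage $s$ does not begin before time $K$, this follows from Step 2. That is always so for $s=S$.

Otherwise, fix the later couplings so that $(\mathrm P_{s+1})$ holds. The ideal run violates no later probe before stage $s+1$, so these couplings do not alter it. Nor do they alter the space $\mathcal Y$ of a cutting stage. Indeed, such a stage has at most $T$ iterations, while the next trigger and target are $2T$ and $3T$ positions away.

By Lemma 2.6, stage $s$, truncated at time $K$ if necessary, is active for small $\varepsilon_s$. Its final error tends to the ideal error as $\varepsilon_s\to0$. If the stage is completed, its final span tends to the ideal span. For an absorbing probe the limit also contains a subspace of the $z_{j,\cdot}$ unknowns. This has no effect, because those unknowns decouple at $\varepsilon_s=0$ and $x_\star$ vanishes on them.

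Between stages, the only violated row of the ideal run is replicated, so those iterations are active. From stage $s+1$ on, run $s+1$ is active by $(\mathrm P_{s+1})$. An active iteration depends continuously on the rows and on the current span. Hence the remaining iterations of run $s$ converge to those of run $s+1$. There are finitely many good sequences, so a single small $\varepsilon_s>0$ gives $(\mathrm P_s)$.

No probe is violated before stage 1, so run 1 is RPLSS-GK itself. Since $\|e_k\|$ is nonincreasing, the theorem follows. ∎

### 2.4. Two distinct singular values

**Theorem 2.8.** *Let $N$ be even, let $\kappa\ge4N^2$, and let $l\in(0,1)$ be rational. There is a consistent system for which $A^TA$ has exactly the eigenvalues $1$ and $1/\kappa$, and on which, with probability at least $1-2N^2l-(e/4)^{N/2}$, RPLSS-GK satisfies*
$$\|x_k-x_\star\|^2\ge\tfrac12\|x_\star\|^2\qquad\text{for all }k\le\frac N{8l}.$$

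*Proof.* Put $\mu=1/\kappa$, $J=\frac14\nabla^T\nabla$ and $D=\mu J^{-1}$. Both $J$ and $D$ have spectrum in $[\mu,1]$. Define
$$H=\begin{pmatrix}(1+\mu)I-D&F\\F&D\end{pmatrix},\qquad F=\big((I-D)(D-\mu I)\big)^{1/2}.$$
In an eigenbasis of $D$, the matrix $H$ splits into $2\times2$ blocks with trace $1+\mu$ and determinant $\mu$. Its eigenvalues are therefore $1$ and $\mu$. The Schur complement of $D$ in $H$ is the tridiagonal matrix $J$.

Start with the matrix $H^{1/2}$, and let $b$ be the first unit vector. Replace each of the lower $N$ rows by $M$ scaled copies, where $(1-l)^M\le Nl$. Append zero rows as before. Then $A^TA=H$.

Call an iteration *busy* if a lower row is violated. With probability at least $1-2Nl$, a busy iteration samples a violated lower row and no upper row. It then adds an independent direction in the span of the lower rows. After $N$ such iterations, no lower row can be violated again. So all busy iterations behave in this way with probability at least $1-2N^2l$.

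On this event the upper rows are used singly and in order. Indeed, suppose that the first $j$ have been used. Then $x_k=H^{1/2}y$, where the upper part $y^{(1)}$ of $y$ is supported on its first $j$ entries. If the iteration is not busy, the upper residual is $b^{(1)}-Jy^{(1)}$. It vanishes beyond entry $j+1$, and also on the first $j$ entries, whose rows are directions.

Let $y_\star=H^{-1}b$, with $b$ taken before replication. Then $\nabla y_\star^{(1)}=(4,\dots,4)^T$ and $\|x_\star\|^2=4N$. The Schur complement inequality gives
$$\|e_k\|^2\ge\tfrac14\big\|\nabla(y_\star^{(1)}-y^{(1)})\big\|^2\ge4(N-j).$$
Each iteration increases $j$ with probability at most $l$, so Chernoff's bound finishes the proof. ∎

## 3. Lower bound for RPLSS-GCD

**Corollary 3.1.** *Take $A$, $x_\star$ and $l\le0.45$ as in Theorem 2.4. Apply RPLSS-GCD [1] to the nonsingular system $A^Ty=x_\star$, starting from $y_0=0$. With probability at least $1-e^{-ct}$,*
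$$\|A^T(y_k-y_\star)\|^2\ge\tfrac12\|A^Ty_\star\|^2\qquad\text{for all }k\le\frac{Nt}{8l}.$$
*For $l=1$, the relative error in this norm is $O(q^t)$ after $150t$ iterations.*

*Proof.* Put $x_k=A^Ty_k$. The method samples entries of $A(x_\star-x_{k-1})=b-Ax_{k-1}$ and minimizes $\|x_\star-A^Ty\|$ over the span of the sampled vectors. Thus $x_k$ is the RPLSS-GK iterate for (2.1). ∎

## 4. Conclusions

RPLSS can pay separately for every small singular value, even when these values form two tight clusters.

- By Proposition A.1 with $\mu=1/2$, every system with the spectrum of Lemma 2.1 has its expected squared error halved in $O(N\log\kappa/l)$ iterations. For fixed $q$, Theorem 2.4 attains this order. Theorem 2.7 attains it for fixed $q$ and $l$.
- With $\mu=\lambda_{\min}$, the proposition gives $O(\sqrt\kappa/l)$ for all systems. Theorem 2.8 attains this order with $N\approx\sqrt\kappa/2$ when $l\le1/(2\kappa)$.

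The examples have rows of very different norms and rely on exact cancellation. They limit what can be proved from the singular values, and they do not predict typical floating-point behavior. The exponent $c$ is small and has not been optimized. Whether the range $N\le\kappa^c$ is attainable for $l>0.45$ remains open.

## Appendix A. A matching upper bound

The bound below has the form of the Axelsson–Lindskog estimate for conjugate gradients [15], with multiplicities counted. The proof combines a determinant potential, in the spirit of Kaporin [16], with Nemirovski's argument for subspace minimization (see [17]).

**Proposition A.1.** *Let $0<\mu\le\lambda_{\max}$ and $\beta=\sqrt{\mu/\lambda_{\max}}$. Let $\Gamma=\prod\mu/\lambda_i$, taken over the eigenvalues $0<\lambda_i<\mu$ of $A^TA$ with multiplicity. Then RPLSS-GK satisfies*
$$\mathbb E\|e_k\|^2\le18\,\Gamma^3(1-l\beta/10)^k\|e_0\|^2.$$

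*Proof.* Let $V_k=\mathcal R(A^T)\cap\mathcal G_k^\perp$. Let $H_k$ and $\tilde H_k$ be the compressions to $V_k$ of $A^TA$ and of the matrix function $\max(A^TA,\mu)$. Put $R_k=(H_k+\mu I)^{-1}$ and
$$\Phi_k=\log\frac{\det\tilde H_k}{\det H_k},\quad Z_k=\langle e_k,R_ke_k\rangle,\quad F_k=\langle e_k,H_kR_ke_k\rangle,\quad U_k=\|e_k\|^2+\mu Z_k.$$

For $j<k$, let $W=V_j\cap V_k^\perp$. Schur complement identities give
$$\Phi_j-\Phi_k=\log\frac{\det(H_j^{-1}|_W)}{\det(\tilde H_j^{-1}|_W)},\qquad Z_j-Z_k=\max_{w\in W}\frac{\langle w,R_je_j\rangle^2}{\langle w,R_jw\rangle},$$
where $|_W$ denotes compression and $0/0=0$. So $\Phi_k$ is nonnegative and nonincreasing, with $\Phi_0=\log\Gamma$.

Put $\chi=e^{\Phi_j-\Phi_k}$. Since $H_j^{-1}\succeq\tilde H_j^{-1}$, the determinant identity gives $H_j^{-1}\preceq\chi\tilde H_j^{-1}$ on $W$. Hence $\mu H_j^{-1}\preceq\chi I$ and $H_j^{-1}\preceq2\chi R_j$ on $W$.

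By Cauchy–Schwarz, $\langle f,e_j\rangle^2\le F_j\langle f,(I+\mu H_j^{-1})f\rangle$. Taking $f=w$ gives $\|e_j\|^2-\|e_k\|^2\le(1+\chi)F_j$. Taking $f=R_jw$ gives $\mu(Z_j-Z_k)\le(2\chi-1)F_j$. Therefore
$$U_j-U_k\le3e^{\Phi_j-\Phi_k}F_j.\tag{A.1}$$

Next let $s=s_{j+1}$, let $z=AR_je_j$, and let $w$ be the projection of $A^Ts$ onto $V_j$. Then $\langle w,R_jw\rangle\le\langle w,H_j^{-1}w\rangle\le\|s\|^2$, so
$$U_j-U_{j+1}\ge\frac{\|s\|^2}{\lambda_{\max}}+\mu\frac{(s^Tz)^2}{\|s\|^2}\ge2\beta|s^Tz|.$$
Also $r_j^Tz=F_j$ and $\|z\|^2\le F_j/\mu$.

Put $\theta_j=\beta|s^Tz|/F_j$ if $\|r_j\|^2\le\lambda_{\max}F_j$, and $\theta_j=\|s\|^2/\|r_j\|^2$ otherwise. Put $\theta_j=1$ if $e_j=0$. In all cases $0\le\theta_j\le1$ and $U_j-U_{j+1}\ge\theta_jF_j$, and the conditional mean of $\theta_j$ is at least $l\beta$.

Cut time into windows $[k_i,k_{i+1})$, closing each as soon as its $\theta_j$ sum to at least 9. Let $f_i$ be the least $F_j$ in window $i$. By (A.1),
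$$9f_{i+1}\le U_{k_{i+1}}-U_{k_{i+2}}\le3e^{\Phi_{k_i}-\Phi_{k_{i+2}}}f_i.$$
Thus $f_i\le3^{-i}\Gamma^2\|e_0\|^2$. Moreover $\|e_j\|^2\le2\Gamma F_j$, and more than $(\Theta-9)/10$ windows are complete at time $k$, where $\Theta=\sum_{j<k}\theta_j$. Hence
$$\|e_k\|^2\le18\,\Gamma^3\,3^{-\Theta/10}\|e_0\|^2.$$
Finally, use $3^{-\theta/10}\le1-\theta/10$ on $[0,1]$ and take conditional expectations successively. ∎
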